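# The Price of Corruption on a Fixed Action Set: Stochastic versus Adversarial Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Does corrupted feedback hurt more when the rewards are themselves adversarial? For linear bandits, the known rates suggest that it does not. With either stochastic or adversarial rewards, a unit of weak corruption costs $\sqrt d$ regret and a unit of strong corruption costs $d$. These rates, however, are worst cases over action sets. We ask the question for a fixed action set, and find that the answer depends on the type of corruption.

For weak corruption the answer is no. Any coefficient of the corruption level that is attainable with stochastic rewards is attainable, up to a constant, with adversarial rewards. For strong corruption the answer is yes. We construct an action set on which the coefficient is $\widetilde\Theta(\sqrt d)$ for stochastic rewards and $\widetilde\Theta(d)$ for adversarial rewards, and this ratio is the largest possible up to logarithms. More generally, we identify both coefficients for every action set with an intercept. The first is a 1-summing norm, and the second is a sequential version of it.

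## 1 Introduction

A bandit learner can be misled in two ways. Its rewards may change over time, and its observations of those rewards may be tampered with. It is natural to ask whether the first difficulty makes the second more expensive.

Liu, Tajdini, Wagenmaker and Wei (2024) compared the two in linear bandits. They distinguished *weak* corruption $C_\infty$, which charges the adversary for its largest corruption over all actions, from *strong* corruption $C$, which charges it only for the action played. Under weak corruption they proved $\widetilde O(d\sqrt T+\sqrt d\,C_\infty)$ regret for both stochastic and adversarial rewards. Under strong corruption, the rate $\widetilde O(d\sqrt T+dC)$ is due to He et al. (2022) for stochastic rewards and to Di and Gu (2026) for adversarial rewards. These bounds are tight in the worst case, so adversarial rewards appear to come for free.

This agreement has a simple cause under strong corruption. The lower bound $dC$ already holds for the stochastic $d$-armed bandit, so the worst case leaves no room for a difference. A learner, however, faces one known action set. We call the coefficient of the corruption level in its regret the *price* of corruption, and ask:

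> *On a fixed action set, is the price of corruption the same for stochastic and adversarial rewards?*

Our contributions are as follows.

1. In Section 4, we show that the stochastic price of strong corruption is a geometric quantity $\kappa_{\rm sto}$, up to a logarithm. It is at least $\sqrt d$ on every action set.
2. In Section 5.2, we show that the adversarial price is a sequential analogue $\kappa_{\rm adv}$. On the Euclidean ball and in bandit PCA this gives $\widetilde O(d\sqrt T+\sqrt d\,C)$ regret, which improves the best known corruption term by a factor $\sqrt d$.
3. In Section 5.3, we show that the price of weak corruption always carries over from stochastic to adversarial rewards. Only the $\sqrt T$ term grows, by a factor $d\log T$.
4. In Section 6, we show that this fails for strong corruption. On one explicit action set, stochastic rewards allow $\widetilde O(d\sqrt T+\sqrt d\,C)$ regret, while oblivious and noiseless adversarial rewards force $\Omega(\min\{T/d,\,dC\})$.

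Section 2 sets up the problem and Section 3 defines the two prices. Appendix A discusses related work and the origin of the techniques. The remaining appendices contain the proofs.

## 2 Problem Setting and Preliminaries

Let $d,T\ge2$, and let $\mathcal A\subset\mathbb R^d$ be a compact set that spans $\mathbb R^d$. We identify $v\in\mathbb R^d$ with the function $v(a)=a^\top v$. Inequalities, absolute values, maxima and minima of such functions are taken pointwise on $\mathcal A$. Let $\|v\|_{\mathcal A}=\max|v|$ and $\Theta=\{v:\|v\|_{\mathcal A}\le1\}$.

We assume an *intercept*: some $\mathbf 1\in\mathbb R^d$ equals $1$ on $\mathcal A$. Our upper bounds apply to other action sets after a constant coordinate is appended.

The protocol is that of Liu et al. (2024). In round $t$, the environment uses the history to choose $\theta_t\in\Theta$ and a corruption function $\epsilon_t:\mathcal A\to[-1,1]$. The learner then draws $a_t$ and observes
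$$r_t=\theta_t(a_t)+\epsilon_t(a_t)+\zeta_t,$$
where $\zeta_t\in[-1,1]$ has mean zero given everything that precedes it. Rewards are *stochastic* if $\theta_t$ is constant, and *adversarial* in general. The regret is
$$\mathrm{Reg}_T=\max_{u\in\mathcal A}\sum_{t=1}^T\theta_t(u)-\sum_{t=1}^T\theta_t(a_t).$$

A strong budget requires $\sum_t|\epsilon_t(a_t)|\le C$ almost surely, and a weak budget requires $\sum_t\sup_a|\epsilon_t(a)|\le C_\infty$. The learner knows the budget. We write $\mathfrak R_{\rm sto}(T,C)$ and $\mathfrak R_{\rm adv}(T,C)$ for the minimax expected regret on $\mathcal A$ under a strong budget. Under a weak budget we write $\mathfrak R^\infty_{\rm sto}$ and $\mathfrak R^\infty_{\rm adv}$.

**Notation.** The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides powers of $\log(dT)$. Let $\Delta(\mathcal A)$ be the set of distributions on $\mathcal A$. We set
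$$\iota=(d+2)\ln(3T),\qquad \bar C=C+\sqrt{T\iota}.$$
A *profile* is a vector $y\in\mathbb R^d$ with $y>0$ on $\mathcal A$. One should think of $y(a)$ as the suboptimality of $a$ plus a tolerance. A profile defines the norm $\|v\|_y=\max_a|v(a)|/y(a)$, whose unit ball is $B_y=\{v:|v|\le y\}$.

**Pietsch design.** Given $p\in\Delta(\mathcal A)$, we call functions $w_u:\mathcal A\to\mathbb R$ *unbiased weights* if $\mathbb E_p[w_uv]=v(u)$ for all $v\in\mathbb R^d$. A corruption moves the estimate $w_u(a_t)r_t$ by $w_u(a_t)\epsilon_t(a_t)$, so strong corruption calls for uniformly small weights. Define
$$\pi_1(y)=\sup\Big\{\sum_i\|v_i\|_y:\ \sum_i|v_i|\le y\Big\},$$
where the supremum is over finite families in $\mathbb R^d$. This is the 1-summing norm of the identity on $(\mathbb R^d,\|\cdot\|_y)$. For every profile there are a distribution $p$ and unbiased weights with
$$\mathbb E_p[y]\le2\min y,\qquad |w_u|\le\pi_1(y)\,\frac{y(u)}{\min y}\quad\text{for all }u\in\mathcal A.\tag{1}$$
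We call this a *Pietsch design* for $y$. Its existence is a form of the domination theorem of Pietsch (1967), and we prove it in Appendix B.

## 3 Two Prices: One Profile or a Chain of Profiles

Suppose the actions appear to have losses $y$. The learner must rule out that the adversary is hiding a perturbation $v$ of size $\|v\|_y\approx1$, which could change the best action. It can do so only by playing until $\sum_t|v(a_t)|$ exhausts the budget. The quantity $\pi_1(y)$ measures the cost of doing this for all $v$ at once.

With adversarial rewards, the apparent losses arrive in stages. The learner must rule out a hidden perturbation in every stage, because the game may effectively end there. This suggests the following definition.

**Definition 1.** A *$\Lambda$-chain of length $n$* consists of profiles
$$1\le y_1\le\dots\le y_n\le\Lambda\quad\text{with}\quad\min y_n\le2,$$
and finite families $(v_{ji})_i$ in $\mathbb R^d$ with $\sum_i|v_{ji}|\le y_j-y_{j-1}$ for each $j$, where $y_0=0$. Its *value* is $\sum_{j,i}\|v_{ji}\|_{y_j}$. Let $\kappa_{\rm sto}(\Lambda)$ be the supremum of the values of $\Lambda$-chains of length one. Let $\kappa_{\rm adv}(\Lambda)$ be the supremum over all lengths.

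By scale invariance, $\kappa_{\rm sto}(\Lambda)=\sup\{\pi_1(y):\max y\le\Lambda\min y\}$. The parameter $\Lambda$ is a resolution: it concerns suboptimality gaps down to $1/\Lambda$. Table 1 summarizes our results on strong corruption.

**Table 1.** The price of strong corruption, up to logarithms. The general bounds of He et al. (2022) and Di and Gu (2026) give $d$ in every cell.

| Action set | Stochastic rewards | Adversarial rewards |
|---|---|---|
| $d$ arms | $d$ (Bogunovic et al., 2021; He et al., 2022) | $d$ (Yang et al., 2020) |
| Euclidean ball, bandit PCA | $\sqrt d$ | $\sqrt d$ |
| The set $\mathcal A_d$ of Section 6 | $\sqrt d$ | $d$ |
| General | $\kappa_{\rm sto}$ (Theorem 4.1) | $\kappa_{\rm adv}$ (Theorem 5.2) |

Here the ball is $\{(1,x):x\in\mathbb R^{d-1},\ \|x\|_2\le1\}$. Bandit PCA has the action set $\{xx^\top:x\in\mathbb R^k,\ \|x\|_2=1\}$, with $d=k(k+1)/2$. The next proposition is proved in Appendix C.

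**Proposition 1.** For every action set and every $\Lambda\ge1$,
$$\sqrt d\le\kappa_{\rm sto}(\Lambda)\le\kappa_{\rm adv}(\Lambda)\le2d\log_2(2\Lambda).$$
For the ball and for bandit PCA, $\kappa_{\rm adv}(\Lambda)\le3\sqrt d\,(1+\ln\Lambda)$.

## 4 Stochastic Linear Bandits

Algorithm 1 runs in doubling epochs, like the phased elimination algorithms of Bogunovic et al. (2021) and Liu et al. (2024). It replaces their G-optimal design by a Pietsch design for the estimated gaps. It eliminates no action, because a poor action may still be a cheap way to drain the adversary's budget.

For a profile $y$, let $\mathcal U(y)\subset\mathcal A$ be a set of at most $5^d$ actions such that
$$\|v\|_y\le2\max_{u\in\mathcal U(y)}|v(u)|/y(u)\quad\text{for all }v.$$
To obtain one, take a $\frac12$-net of the unit sphere of $\|\cdot\|_y$ and choose, for each net point, an action that attains its norm.

> **Algorithm 1: Phased Pietsch design**
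>
> **Input:** an integer $R$. Let $y_0=\mathbf 1$, $h_k=2^{-k}$ and $n_k=2^kR$.
>
> For $k=0,1,\dots$, until round $T$:
> 1. Take a Pietsch design $(p_k,w_{k,u})$ for $y_k$. Draw $a_t\sim p_k$ for $n_k$ rounds.
> 2. For $u\in\mathcal U(y_k)$, let $\hat r_k(u)$ be the average of $w_{k,u}(a_t)r_t$ over the epoch.
> 3. Choose $\hat\theta_k\in\mathbb Q^d$ with $|\hat\theta_k(u)-\hat r_k(u)|<y_k(u)/32$ on $\mathcal U(y_k)$. If there is none, let $\hat\theta_k=0$.
> 4. Set $y_{k+1}=\max\hat\theta_k-\hat\theta_k+h_{k+1}$.

**Theorem 4.1.** For every action set and every $\Lambda\ge4$,
$$\min\Big\{\frac T\Lambda,\ \kappa_{\rm sto}(\Lambda)\,C\Big\}\ \lesssim\ \mathfrak R_{\rm sto}(T,C)\ \lesssim\ \Big(\frac T\Lambda+\kappa_{\rm sto}(\Lambda)\,\bar C\Big)\log\Lambda .$$

The upper bound is proved in Appendix D and the lower bound in Appendix G.

When $C\ge\sqrt{T\iota}$, the theorem determines the minimax regret up to a factor $\log T$. To see this, let $V$ be the supremum of the left side over $\Lambda$, and take $\Lambda=T/(2V)$. If $\Lambda\ge4$, then $\kappa_{\rm sto}(\Lambda)C\le V$, so the right side is $O(V\log T)$. Otherwise the trivial bound $2T$ is already $O(V)$.

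## 5 Adversarial Linear Bandits

### 5.1 A reduction to exploration along a chain

Liu et al. (2024) cancel the bias of their reward estimates with a monotone bonus, which they control by a log-determinant potential. Di and Gu (2026) use monotone radii for the same purpose. We keep the idea of a monotone quantity that absorbs the bias. However, a log-determinant potential charges for all $d$ dimensions on every action set, so we obtain the monotone quantity differently.

In each round, Algorithm 2 makes a *forecast* $f_t$ of $\theta_t$ and adds the forecast gaps $\delta_t=\max f_t-f_t$ to a profile $y_t$. If the forecasts were correct, the learner would gain about $y_T(u)$ against each action $u$, and would lose only its exploration cost. It therefore suffices to keep the total forecast error at $u$ below $y_T(u)/2$. We achieve this by defensive forecasting.

Let $\mathcal F\subset\Theta$ be a finite $\frac1T$-net in $\|\cdot\|_{\mathcal A}$. Let $\mathcal U\subset\mathcal A$ be a $\frac1T$-net of $\mathcal A$ in the dual norm, with $|\mathcal U|\le(3T)^d$. An *exploration rule* maps the previous profile and the new forecast to a distribution on $\mathcal A$ and unbiased weights $(w_u)_{u\in\mathcal U}$. Let $\phi(x)=1+x+x^2/2$.

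> **Algorithm 2: Forecast and explore**
>
> **Input:** $R$, $\eta$ and an exploration rule. Let $y_0=R\mathbf 1$ and $W_0\equiv0$.
>
> For $t=1,\dots,T$:
> 1. For $f\in\mathcal F$, let $\delta^f=\max f-f$ and $y^f=y_{t-1}+\delta^f$, and obtain $(p^f,w_u^f)$ from the rule. Define
> $$G(f,\theta,u)=\frac{(\theta-f)(u)-\mathbb E_{p^f}[\theta-f]}{y^f(u)}.$$
> 2. Let $q_t(u)\propto W_{t-1}(u)+1$ on $\mathcal U$. Choose a distribution $Q_t$ on $\mathcal F$ with
> $$\max_{\theta\in\Theta}\ \mathbb E_{f\sim Q_t}\mathbb E_{u\sim q_t}\,G(f,\theta,u)\le\frac2{RT}.$$
> 3. Draw $f_t\sim Q_t$, and let $\delta_t,y_t,p_t,w_{t,u}$ be the corresponding objects. Play $a_t\sim p_t$.
> 4. For $u\in\mathcal U$, set
> $$Z_t(u)=\frac{(w_{t,u}(a_t)-1)(r_t-f_t(a_t))}{y_t(u)},\qquad W_t(u)=(W_{t-1}(u)+1)\,\phi(\eta Z_t(u)).$$

Step 2 is feasible by the minimax theorem. The objective is linear in $Q_t$ and affine in $\theta$, and for each $\theta$ the nearest point of $\mathcal F$ achieves the bound.

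**Lemma 5.1.** Let $R\ge8$ and $0<\beta\le\sigma$, and let $C$ be a strong or a weak budget. Suppose that the following hold for every sequence of forecasts.

- (i) $\sum_t\mathbb E_{p_t}[\delta_t]\le\frac12\min y_T$.
- (ii) $\|w_{t,u}\|_{L_2(p_t)}\le\sigma y_t(u)$.
- (iii) $\|w_{t,u}\|_{L_\infty(p_t)}\le\beta y_t(u)$ if the budget is strong, and $\|w_{t,u}\|_{L_1(p_t)}\le\beta y_t(u)$ if it is weak.

If $\sigma\sqrt{T\iota}+\beta C\le1/80$, then Algorithm 2 with $\eta=\sqrt{\iota/T}/(4\sigma)$ has $\mathbb E[\mathrm{Reg}_T]\le R+9$.

The proof is in Appendix E. What remains is a deterministic design problem along an increasing sequence of profiles.

### 5.2 The price of $C$

For strong corruption we use the cheapest distribution that admits small weights:
$$p_t\in\arg\min\big\{\mathbb E_p[\delta_t]:\ p\in\Delta(\mathcal A),\ \ \mathbb E_p|v|\ge\lambda\|v\|_{y_t}\text{ for all }v\big\},\qquad\lambda=80\bar C.\tag{2}$$
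After rescaling, the dual solutions of these $T$ programs form a chain. This bounds their total cost in terms of $\kappa_{\rm adv}$.

**Theorem 5.2.** For every action set and every $\Lambda\ge4$,
$$\min\Big\{\frac T{d\Lambda\log\Lambda},\ \kappa_{\rm adv}(\Lambda)\,C\Big\}\ \lesssim\ \mathfrak R_{\rm adv}(T,C)\ \lesssim\ \frac T\Lambda+\kappa_{\rm adv}(\Lambda)\,\bar C .$$

The upper bound is proved in Appendix F and the lower bound in Appendix G.

The coefficients of $C$ agree up to a universal constant, but the lower bound needs a horizon that is longer by a factor $d\log\Lambda$. The theorem therefore identifies the price in the following sense. Suppose that $\mathfrak R_{\rm adv}(T,C)\le A\sqrt T+PC$ for all $C$. Then $P\gtrsim\kappa_{\rm adv}(\Lambda)$ whenever $\Lambda\log\Lambda\le c\sqrt T/(Ad)$, for a universal $c>0$. Conversely, $P\lesssim\kappa_{\rm adv}(4\sqrt T)$ is attainable with $A=\widetilde O(d^{3/2})$.

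**Corollary 5.2.1.** On the ball and in bandit PCA, $\mathfrak R_{\rm adv}(T,C)=\widetilde O(d\sqrt T+\sqrt d\,C)$. On every action set, $\mathfrak R_{\rm sto}(T,C)\gtrsim\min\{T,\sqrt d\,C\}$.

This follows from Proposition 1, with $\Lambda=2T$ in Theorem 5.2 and $\Lambda=4$ in Theorem 4.1.

Up to logarithms, our upper bound is never worse than the $\widetilde O(d\sqrt T+dC)$ of Di and Gu (2026) once $C\ge\sqrt{dT}$. For smaller $C$ their bound can be better, since our $\sqrt T$ term is $\kappa_{\rm adv}\sqrt{T\iota}$.

### 5.3 The price of $C_\infty$

Condition (iii) shows where the two types of corruption differ. If the exploration probability is multiplied by $\gamma<1$, the weights must be multiplied by $1/\gamma$. Their $L_\infty$ norm grows by this factor, but their $L_1$ norm does not change. Under weak corruption, the learner can therefore afford a long chain by exploring less, and it pays only in variance.

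**Theorem 5.3.** Let $A,P\ge1$. Suppose that $\mathfrak R^\infty_{\rm sto}(n,C')\le A\sqrt n+PC'$ for all $n\le T$ and $C'\ge0$. Then, on the same action set and for all $C_\infty$,
$$\mathfrak R^\infty_{\rm adv}(T,C_\infty)\lesssim A\,d\sqrt T\log T+P\,C_\infty .$$

The proof, in Appendix H, extracts an exploration rule from an arbitrary algorithm for stochastic rewards.

## 6 A Maximal Separation

We want an action set that has a chain of value $\Omega(d)$, although every single profile has $\pi_1(y)=\widetilde O(\sqrt d)$. The second property holds if every ball $B_y$ is close to an ellipsoid. We construct the set through its cone of nonnegative functions.

Write $y[i]$ for the $i$-th coordinate of $y$. Let $L=\lceil\log_2d\rceil+1$ and $M=100d^2$. With $I$ ranging over the dyadic subintervals of $\{1,\dots,2^{L-1}\}$, define
$$N_i(y)=L^{-1/2}\min\Big\{\|(g_I)_I\|_2:\ \sum_{I\ni l}g_I=y[l]\ \text{ for }l=i,\dots,d\Big\}.$$
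On the open positive orthant, let
$$F(y)=\sum_{i=1}^dy[i]\exp\Big(\frac{N_i(y)^2}{y[i]^2}\Big)-M\,y[d].$$
The cone and the action set are
$$\mathcal K=\{F\le0\}\cup\{0\},\qquad\mathcal A_d=\Big\{a\in\mathbb R^d:\ \sum_ia[i]=1,\ \ a^\top y\ge0\text{ for all }y\in\mathcal K\Big\}.$$

This set contains the standard basis, so it is a $d$-armed bandit with extra actions. The dyadic seminorms make $\mathcal K$ large enough to contain approximate indicators of all prefixes $\{1,\dots,j\}$. An adversary can use these as losses to discard the arms one at a time, and each stage costs the learner $\Omega(C)$. The exponential rounds off the corners of $\mathcal K$, so that no fixed loss vector poses these $d$ problems at once.

**Theorem 6.1.** For every $d\ge2$, the set $\mathcal A_d$ has $\kappa_{\rm sto}(\Lambda)\lesssim\sqrt d\log^3d$ for all $\Lambda$, and $\kappa_{\rm adv}(4d)\ge(d-1)/3$. For all $T$ and $C$,
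$$\mathfrak R_{\rm sto}(T,C)\lesssim\big(d\sqrt{T\log T}+\sqrt d\,C\big)\log^3d\,\log T,\qquad\mathfrak R_{\rm adv}(T,C)\gtrsim\min\{T/d,\ dC\}.$$
The lower bound holds without noise and with reward sequences fixed in advance.

The proof is in Appendix I. Taking $C=T/d^2$, with $T$ a large power of $d$, shows that Theorem 5.3 has no analogue for strong corruption, whatever polynomial in $d$ is allowed in front of $\sqrt T$.

**Corollary 6.1.1.** If $\sqrt{T\iota}\le C\le T/d^2$, then
$$\sup_{\mathcal A}\ \frac{\mathfrak R_{\rm adv}(T,C)}{\mathfrak R_{\rm sto}(T,C)}=\widetilde\Theta(\sqrt d).$$

The set $\mathcal A_d$ gives the lower bound. For the upper bound, every action set has $\mathfrak R_{\rm adv}\lesssim dC\log T$ by Theorem 5.2 and Proposition 1, and $\mathfrak R_{\rm sto}\gtrsim\sqrt d\,C$ by Corollary 5.2.1.

## 7 Open Problems

We do not know whether $\widetilde O(d\sqrt T+\kappa_{\rm adv}C)$ regret is attainable on every action set. We also leave open the factor $d\log\Lambda$ between the horizons in Theorem 5.2.

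Our algorithms are not computationally efficient, and $\mathcal A_d$ is infinite. It would be interesting to know whether a polynomial separation can occur with only $\mathrm{poly}(d)$ actions.

# Appendices

## A Related Work

**Corruption-robust bandits.** Lykouris et al. (2018) introduced corrupted stochastic bandits, and Yang et al. (2020) treated adversarial multi-armed bandits under strong corruption. The closest works to ours are Liu et al. (2024) and Di and Gu (2026). Their corruption terms depend on the action set only through its dimension. Our lower bounds extend the argument of Bogunovic et al. (2021), in which the adversary hides a good arm that is rarely played.

**Dependence on the action set.** Lattimore et al. (2020) study how the features determine the amplification of misspecification error. Zhao and Tan (2026) study the role of geometry in instance-dependent bounds, for corruptions that are linear in the action. We know of no earlier comparison of the stochastic and adversarial prices on a fixed set. The relation between $\kappa_{\rm sto}$ and $\kappa_{\rm adv}$ resembles that between the star number and the eluder dimension (Li et al., 2022).

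**Techniques.** The estimates of $\pi_1$ for a single norm are classical (see Garling and Gordon, 1971). Sampling according to estimated gaps, without elimination, appears in Gupta et al. (2019) and Wagenmaker et al. (2021). Step 2 of Algorithm 2 is defensive forecasting (Vovk et al., 2005; Foster and Hart, 2021), and is close in spirit to exploration by optimization (Lattimore and György, 2021). The function $\phi$ is from Catoni (2012), and the recursion for $W_t$ is the Shiryaev–Roberts recursion from change-point detection. The seminorms $N_i$ use the standard dyadic factorization of prefix sums (e.g., Dwork et al., 2010).

## B Auxiliary Lemmas

**Lemma B.1.** Let $B$ be the unit ball of a norm $\|\cdot\|_B$ on $\mathbb R^d$. Then
$$\mathrm{vol}(B+[-v,v])\ge(1+\|v\|_B)\,\mathrm{vol}(B).$$
Consequently, any profiles $z_0\le\dots\le z_n\le\Lambda z_0$ satisfy
$$\sum_{j=1}^n\min\{1,\|z_j-z_{j-1}\|_{z_{j-1}}\}\le d\log_2\Lambda.\tag{3}$$

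*Proof.* Measured in units of $v$, each chord of $B$ parallel to $v$ has length at most $2/\|v\|_B$. Adding the segment lengthens each such chord by $2$. Fubini's theorem gives the first claim.

For the second, let $\delta=z_j-z_{j-1}$. Then $B_{z_{j-1}}+[-\delta,\delta]\subset B_{z_j}$. Now use $1+x\ge2^{\min\{1,x\}}$ and $B_{z_n}\subset\Lambda B_{z_0}$. ∎

**Lemma B.2.** Let $y$ be a profile, $\delta\in\mathbb R^d$ and $\lambda>0$. Let $\mathcal P$ be the set of $p\in\Delta(\mathcal A)$ with $\mathbb E_p|v|\ge\lambda\|v\|_y$ for all $v$. With the convention $\min\emptyset=\infty$,
$$\min_{p\in\mathcal P}\mathbb E_p[\delta]=\sup_{(v_i)}\Big\{\lambda\sum_i\|v_i\|_y-\max\Big(\sum_i|v_i|-\delta\Big)\Big\},\tag{4}$$
where the supremum is over finite families. Every $p\in\mathcal P$ has unbiased weights with $|w_u|\le y(u)/\lambda$.

*Proof.* For finitely supported $\omega:\mathbb R^d\to[0,\infty)$, consider the Lagrangian
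$$\mathbb E_p[\delta]+\sum_v\omega(v)\big(\lambda\|v\|_y-\mathbb E_p|v|\big).$$
It is affine in each argument, and weakly continuous in $p$ on the compact convex set $\Delta(\mathcal A)$. The minimax theorem lets us exchange $\min_p$ and $\sup_\omega$. Absorbing $\omega(v)$ into $v$ by homogeneity gives (4).

If $p\in\mathcal P$, then $\mathbb R^d$ embeds in $L_1(p)$, and on this subspace the functional $v\mapsto v(u)$ has norm at most $y(u)/\lambda$. A Hahn–Banach extension is represented by the required $w_u\in L_\infty(p)$. ∎

**Existence of Pietsch designs.** We have $\pi_1(y)\ge1$ by taking the single vector $y$. We have $\pi_1(y)<\infty$ by the upper bound in Proposition 1, whose proof uses only Lemma B.1.

Scale $y$ so that $\min y=1$, and apply Lemma B.2 with $\delta=y-1$ and $\lambda=1/\pi_1(y)$. For a family $(v_i)$, let $h=\max(\sum_i|v_i|-\delta)\ge0$. Then $\sum_i|v_i|\le(1+h)y$, so $\lambda\sum_i\|v_i\|_y\le1+h$. Hence (4) is at most $1$, which gives (1). ∎

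## C Proof of Proposition 1

**Upper bound.** Take a $\Lambda$-chain of value $K$. Start from $B_{y_1}$ and add the segments $[-v_{ji},v_{ji}]$ in order of increasing $j$. Until the end of step $j$, the body stays inside $B_{y_1+y_j}\subset2B_{y_j}$.

Since $\|v_{ji}\|_{y_j}\le1$, Lemma B.1 shows that each segment multiplies the volume by at least $2^{\|v_{ji}\|_{y_j}/2}$. The final body lies in $2\Lambda B_{y_1}$. Hence $K/2\le d\log_2(2\Lambda)$.

**Lower bound.** Let $p$ be a Pietsch design for $\mathbf 1$, and let $\Sigma=\mathbb E_p[aa^\top]$. For all $u\in\mathcal A$ and all $v$,
$$|v(u)|\le\pi_1(\mathbf 1)\,\mathbb E_p|v|\le\pi_1(\mathbf 1)\sqrt{v^\top\Sigma v}.$$
So $\Sigma$ is invertible and $u^\top\Sigma^{-1}u\le\pi_1(\mathbf 1)^2$. Averaging over $u\sim p$ gives $d\le\pi_1(\mathbf 1)^2$.

**The ball and bandit PCA.** Let $\mu$ be the law of the action when $x$ is uniform on the unit sphere. We first show that
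$$\|v\|_{\mathcal A}\le3\sqrt d\ \mathbb E_\mu|v|.\tag{5}$$

On the ball, write $v=(v^0,\bar v)$, so that $\|v\|_{\mathcal A}=|v^0|+\|\bar v\|_2$. By symmetry, $\mathbb E_\mu|v|$ is at least $|v^0|$, and also at least $\mathbb E|\bar v^\top x|\ge\sqrt{2/(\pi d)}\,\|\bar v\|_2$. This gives (5).

In bandit PCA, $k\,\mathbb E_\mu|v|=\mathbb E|g^\top vg|$ for a standard Gaussian vector $g$. Diagonalize $v$, and resample the coordinate of $g$ that belongs to the largest absolute eigenvalue. The triangle inequality gives
$$2\,\mathbb E|g^\top vg|\ge\|v\|_{\mathcal A}\,\mathbb E|g_1^2-g_1'^2|=\tfrac4\pi\|v\|_{\mathcal A}.$$
Since $k\le\sqrt{2d}$, (5) follows.

Let $\Psi(y)=\frac12\ln((y^0)^2-\|\bar y\|_2^2)$ for the ball, and $\Psi(y)=\frac1k\ln\det y$ for bandit PCA. In both cases $\Psi$ is concave on profiles, and
$$\ln\min y\le\Psi(y)\le\ln\max y,\qquad\nabla\Psi(y)^\top y=1,\qquad\nabla\Psi(\mathbf 1)^\top\delta=\mathbb E_\mu[\delta].$$
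By (5), the implication
$$\sum_i|v_i|\le\delta\quad\Longrightarrow\quad\sum_i\|v_i\|_y\le3\sqrt d\ \nabla\Psi(y)^\top\delta$$
holds at $y=\mathbf 1$.

Any profile $y$ is sent to $\mathbf 1$ by a scaled Lorentz boost (for the ball) or by $v\mapsto y^{-1/2}vy^{-1/2}$ (for bandit PCA). These linear maps preserve the cone $\{v\ge0\}$ and change $\Psi$ by an additive constant. The hypothesis of the implication says that $\delta+\sum_i\pm v_i\ge0$ for all signs, and $\|v\|_y=\min\{s:sy\pm v\ge0\}$. Both are therefore invariant, and the implication holds at every $y$.

Apply it to each step of a chain. By concavity, the value is at most $3\sqrt d\,(1+\Psi(y_n)-\Psi(y_1))\le3\sqrt d\,(1+\ln\Lambda)$. ∎

## D Proof of the Upper Bound in Theorem 4.1

Let $\kappa=\kappa_{\rm sto}(\Lambda)$ and $R=\lceil100\kappa\bar C+12T/\Lambda\rceil$. We may assume $R\le T$, since the regret is at most $2T$. Epoch $k$ starts only if $(2^k-1)R<T$, which implies $2^k\le2T/R\le\Lambda/6$. So there are at most $\log_2\Lambda$ epochs.

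Let $\theta$ be the reward vector and $\mathrm{gap}=\max\theta-\theta$. Note that $\min y_k=h_k$. We show by induction that, with probability at least $1-1/T$, every epoch starts with
$$\tfrac12\,\mathrm{gap}\le y_k\le2\,\mathrm{gap}+2h_k.\tag{6}$$
This holds for $k=0$. Suppose that it holds for an epoch $k$ that is completed. Then $\max y_k/h_k\le6\cdot2^k\le\Lambda$, so (1) gives $|w_{k,u}|\le\kappa y_k(u)/h_k$.

The variable $w_{k,u}(a_t)(r_t-\epsilon_t(a_t))$ has conditional mean $\theta(u)$ and absolute value at most $2\kappa y_k(u)/h_k$. Apply Azuma's inequality with a union bound, and recall that $n_kh_k=R$. With probability at least $1-T^{-2}$, all $u\in\mathcal U(y_k)$ satisfy
$$|\hat r_k(u)-\theta(u)|\le\frac{\kappa y_k(u)}R\big(C+3\sqrt{T\iota}\big)<\frac{y_k(u)}{32}.$$

On this event Step 3 finds a vector, and $\|\hat\theta_k-\theta\|_{y_k}\le1/8$. By (6), $|\hat\theta_k-\theta|\le(\mathrm{gap}+h_k)/4$, which implies $|\max\hat\theta_k-\max\theta|\le h_k/4$. Therefore
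$$\tfrac34\,\mathrm{gap}\le y_{k+1}\le\tfrac54\,\mathrm{gap}+2h_{k+1},$$
and the induction is complete.

An epoch that starts with (6) has expected regret at most $2n_k\mathbb E_{p_k}[y_k]\le4R$. Hence $\mathbb E[\mathrm{Reg}_T]\le4R\log_2\Lambda+2$. ∎

## E Proof of Lemma 5.1

Let $G_t(u)=G(f_t,\theta_t,u)$ and $\Gamma=\max_{u\in\mathcal U}\max_{s\le T}\sum_{t=s}^TG_t(u)$.

**Regret decomposition.** For $u\in\mathcal U$,
$$\sum_t\big(\theta_t(u)-\mathbb E_{p_t}[\theta_t]\big)=\underbrace{\sum_t\mathbb E_{p_t}[\delta_t]}_{\textbf{Exploration}}-\big(y_T(u)-R\big)+\underbrace{\sum_ty_t(u)G_t(u)}_{\textbf{Error}}.$$
By (i), **Exploration** is at most $y_T(u)/2$. Since $y_t(u)$ is nondecreasing, summation by parts gives
$$\textbf{Error}=y_1(u)\sum_{t\ge1}G_t(u)+\sum_{s\ge2}\delta_s(u)\sum_{t\ge s}G_t(u)\le\Gamma\,y_T(u).$$
So the left side of the decomposition is at most $R$ when $\Gamma\le1/2$. It is always at most $2T$, and passing from $\mathcal U$ to $\mathcal A$ costs at most $1$. It remains to show that $\Pr(\Gamma>1/2)\le4/T$.

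**Moments.** Let $\mathbb E_t$ condition on the history and on $(\theta_t,\epsilon_t)$. Put $e_t=\mathbb E_{p_t}|\epsilon_t|$ for a strong budget and $e_t=\sup|\epsilon_t|$ for a weak one. Let $\bar e_t=\mathbb E_t[e_t]$.

Unbiasedness for $v=\mathbf 1$ gives $\mathbb E_{p_t}[w_{t,u}]=1$. Hence subtracting $1$ from $w_{t,u}$ at most doubles its $L_1$ and $L_\infty$ norms, and does not increase its $L_2$ norm. Since $|r_t-f_t(a_t)|\le4$,
$$\big|\mathbb E_t[Z_t(u)\mid f_t]-G_t(u)\big|\le2\beta e_t,\qquad\mathbb E_t[Z_t(u)^2\mid f_t]\le16\sigma^2.\tag{7}$$

**The statistics $W_t$ stay small.** Let $\Phi_t=\sum_uW_t(u)+|\mathcal U|(T-t)$. By (7) and the choice of $Q_t$,
$$\mathbb E_t\sum_uq_t(u)\,\phi(\eta Z_t(u))\le1+x_t,\qquad x_t:=\frac{2\eta}{RT}+2\eta\beta\bar e_t+8\eta^2\sigma^2 .$$
Thus $\mathbb E_t\Phi_t\le e^{x_t}\Phi_{t-1}$. Since $\phi>0$ and $T\Phi_0\le e^\iota$, Markov's inequality shows that with probability at least $1-1/T$,
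$$\ln\Phi_T\le\iota+\sum_tx_t.\tag{8}$$

**A large error would make them large.** We have $\phi(x)\phi(-x)=1+x^4/4\ge1$. So (7) gives
$$\mathbb E_t\big[1/\phi(\eta Z_t(u))\mid f_t\big]\le\exp\big(-\eta G_t(u)+2\eta\beta e_t+8\eta^2\sigma^2\big).$$
Apply Markov's inequality to the resulting supermartingale for each pair $(u,s)$. With probability at least $1-1/T$, all pairs satisfy
$$\eta\sum_{t\ge s}G_t(u)\le\ln\prod_{t\ge s}\phi(\eta Z_t(u))+2\eta\beta\sum_te_t+8\eta^2\sigma^2T+\iota .$$
The product is at most $\Phi_T$, because $W_T(u)=\sum_s\prod_{t\ge s}\phi(\eta Z_t(u))$. Using (8) and the value of $\eta$, we obtain
$$\Gamma\le12\sigma\sqrt{T\iota}+\frac2R+2\beta\sum_t(e_t+\bar e_t).$$

**The budget.** For a weak budget, the last sum is at most $2C$. For a strong budget, we use $e^{-x}\le1-x/2$ on $[0,1]$. It shows that $\exp(\frac12\sum_te_t-\sum_t|\epsilon_t(a_t)|)$ has mean at most one, and the same holds with $\bar e_t$ in place of $e_t$. So the last sum is at most $4C+4\ln T$ with probability at least $1-2/T$.

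Since $\beta\ln T\le\sigma\sqrt{T\iota}$, in both cases $\Gamma\le20\sigma\sqrt{T\iota}+8\beta C+\frac14\le\frac12$. ∎

## F Proof of the Upper Bound in Theorem 5.2

Let $\kappa=\kappa_{\rm adv}(\Lambda)$, $\lambda=80\bar C$ and $R=4\lambda\kappa+4T/\Lambda$. We use the rule (2) with the weights of Lemma B.2. Then (ii) and (iii) hold with $\sigma=\beta=1/\lambda$, and $\sigma\sqrt{T\iota}+\beta C=1/80$. By Lemma 5.1, it suffices to show that (2) is feasible and that (i) holds.

Fix a sequence of forecasts, and take any finite families $(v_{ti})_i$ for $t=1,\dots,T$. Let
$$h_t=\max\Big(\sum_i|v_{ti}|-\delta_t\Big),\qquad H=\sum_th_t,\qquad m=\frac{H+\min y_T}R .$$
Since $\min\delta_t=0$, we have $h_t\ge0$. Also $m\ge1$ and $H/m\le R$. Define
$$z_t=1+\frac1{mR}\sum_{s\le t}(\delta_s+h_s).$$
These profiles are nondecreasing and at least $1$. Because $\sum_{s\le t}\delta_s=y_t-R\le2T$, they satisfy
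$$\min z_T\le2,\qquad z_T\le2+\frac{2T}R\le\Lambda,\qquad Rz_t\le y_t+R\le2y_t .$$

Together with the vectors $v_{ti}/(mR)$, they therefore form a $\Lambda$-chain. Its value is at least $\frac1{2m}\sum_{t,i}\|v_{ti}\|_{y_t}$. Hence
$$\sum_t\Big(\lambda\sum_i\|v_{ti}\|_{y_t}-h_t\Big)\le2m\lambda\kappa-H\le\frac{mR}2-H\le\frac12\min y_T .$$

Take the supremum over the families. By (4), the values of the $T$ programs (2) sum to at most $\frac12\min y_T$. These values are nonnegative, so each is finite. This proves both feasibility and (i). ∎

## G Proof of the Lower Bounds in Theorems 4.1 and 5.2

Consider a $\Lambda$-chain, with zero vectors discarded. Let $\delta_j=y_j-y_{j-1}$ and $\omega_{ji}=\|v_{ji}\|_{y_j}$. Let $\bar v_{ji}=\pm v_{ji}/\omega_{ji}$, with the sign chosen so that $\bar v_{ji}=y_j$ at some action. The *height* $b$ of the chain is the largest of the numbers $\max\delta_j$ and $\max|\bar v_{ji}|$. Note that $1\le b\le\Lambda$.

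**Lemma G.1.** Suppose there is a chain of length $n$, value $K$ and height $b$. Then every algorithm has the following expected regret on some noiseless instance with strong budget $C$.

- (a) $\gtrsim\min\{T/(nb),\,KC\}$, with adversarial rewards.
- (b) The same bound with stochastic rewards, if $n=1$.
- (c) $\gtrsim\min\{T/(nb),\,KC/b\}$, with a reward sequence fixed in advance.

*Proof.* Let $K_0=200$ in cases (a) and (b), and $K_0=200b$ in case (c). Put $S=\min\{T/(8nb),\,KC/K_0\}$. We prove that the regret is at least $S/3$.

*Trivial cases.* Take $v$ with $\min v=-1$ and $\max v=1$, and consider the two stochastic instances $\theta=\pm sv$. The gaps of any action in these instances sum to $2s$. With $s=1$, the first round forces regret at least $1$ in one of them. With $s=\min\{1,C/T\}$, the adversary can turn every observation into zero, which forces regret $\min\{T,C\}$. So we may assume $S>1$ and $K>K_0$.

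Let $m=\lfloor T/n\rfloor$, $h=S/m$ and $C_0=K_0S/K$. Then $h\le1/(4b)$ and $C_0\le\min\{C,S\}$. Form $n$ blocks of $m$ rounds, and give any remaining rounds zero reward. Let $a^\circ$ minimize $y_n$.

*The null instance.* In block $j$, let $\theta_t=-h\delta_j$, with no corruption. The action $a^\circ$ earns at least $-2S$ in total. Let $-Y$ be the learner's total reward. If $\mathbb EY\ge3S$, we are done.

Otherwise, let $X_{ji}$ be the sum of $3h|\bar v_{ji}(a_t)|$ over block $j$. The chain condition gives $\sum_{j,i}\omega_{ji}X_{ji}\le3Y$. So some pair $(j,i)$ has $\mathbb EX_{ji}\le9S/K$, and hence
$$\Pr(X_{ji}>C_0)\le9/K_0.$$
Fix this pair, and write $\bar v=\bar v_{ji}$.

*The alternative instance.* It agrees with the null instance before block $j$, has $\theta_t=-h\delta_j+3h\bar v\in\Theta$ in block $j$, and has zero rewards afterwards. In block $j$, the adversary sets $\epsilon_t(a)=-3h\bar v(a)$ if this keeps its total spending at most $C_0$, and $\epsilon_t(a)=0$ otherwise. Let $\tau$ be the first round, if any, in which the second case applies to the action played. In case (a) only, we also set all rewards and corruptions after round $\tau$ to zero.

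Run both instances with the same internal randomness. The actions agree until round $\tau$ or the end of block $j$. So $\tau$ exists with probability at most $9/K_0$.

If $\tau$ does not exist, the learner earns at most $C_0\le S$. An action $u$ with $\bar v(u)=y_j(u)$ earns $2Sy_j(u)\ge2S$. So the regret is at least $S$.

If $\tau$ exists, then $a^\circ$ earns at least $-8S$, because $|\bar v(a^\circ)|\le2$. In case (a) the learner earns at most $C_0+1\le2S$, so the regret is at least $-10S$. In case (b) the rewards are stochastic, so the regret is nonnegative. In case (c) the learner earns at most $3bS$, so the regret is at least $-11bS$.

In each case, the expected regret is at least $(1-108/200)S\ge S/3$. ∎

Part (b), with $b\le\Lambda$, gives the lower bound in Theorem 4.1.

For Theorem 5.2, we first shorten the chain. Split its indices greedily into consecutive groups, where a group that starts at $s$ contains all $j\ge s$ with $y_j\le2y_s$. Consecutive starting points $s<s'$ satisfy $\|y_{s'}-y_s\|_{y_s}>1$. By (3), there are at most $1+d\log_2\Lambda$ groups.

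Keep the last profile of each group, and pool the vectors of that group. The result is a $\Lambda$-chain with at least half the original value. Part (a) now gives the lower bound in Theorem 5.2. ∎

## H Proof of Theorem 5.3

**Lemma H.1.** Assume the hypothesis of Theorem 5.3. Let $y$ be a profile with $\min y=1$ and $\max y\le\Lambda$, where $(640A\Lambda)^2\le T$. Then there are $\mu\in\Delta(\mathcal A)$ and unbiased weights $\tilde w_u$ with
$$\mathbb E_\mu[y]\le2,\qquad\|\tilde w_u\|_{L_1(\mu)}\le120P\,y(u),\qquad\|\tilde w_u\|_{L_2(\mu)}\le4000A\,y(u).$$

*Proof.* Let $h=1/(16\Lambda)$, $n=\lceil(40A/h)^2\rceil\le T$ and $C'=nh/(40P)$. Fix an algorithm for horizon $n$ and weak budget $C'$ whose expected regret on every stochastic instance is at most $2(A\sqrt n+PC')\le nh/10$.

Run it on the null instance $\theta=-hy$, with no corruption and with observations in $\{\pm\frac12\}$. Let $\mu$ be the law of its action in a uniformly random round. The regret bound gives $\mathbb E_\mu[y]\le1.1$.

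On $L_2(\mu)$, define the seminorm
$$\mathsf n(g)=\inf\big\{120P\|\varphi\|_{L_\infty(\mu)}+4000A\|\psi\|_{L_2(\mu)}:\ g=\varphi+\psi\big\}.$$
We claim that $\|v\|_y\le\mathsf n(v)$ for all $v\in\mathbb R^d$.

Suppose not. Then some $v$ has $\mathsf n(v)<1$, $|v|\le y$, and $v(u)=y(u)$ for some action $u$. Let $\varphi$ be $v$ clipped to $[-\frac1{120P},\frac1{120P}]$, and let $\psi=v-\varphi$. Clipping minimizes the remainder pointwise, so $\|\psi\|_{L_2(\mu)}\le1/(4000A)$. Also $|\psi|\le y$.

Consider the alternative instance $\theta=-hy+3hv$, with corruption $\epsilon_t=-3h\varphi$ and observations in $\{\pm\frac12\}$. It respects the weak budget $C'$. Its observations have mean $-hy+3h\psi\in[-\frac14,\frac14]$. By the chain rule, the KL divergence from the null history to the alternative history is at most
$$\tfrac{16}3\,n\,\mathbb E_\mu[(3h\psi)^2]\le48\cdot1601/4000^2<1/200 .$$
By Pinsker's inequality, the total variation distance is at most $1/20$.

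We have $\mathbb E_\mu|v|\le1/120+1/4000<1/100$. So the event $\frac1n\sum_tv(a_t)<\frac12$ has probability at least $0.98$ under the null instance, and at least $0.9$ under the alternative. On this event, the regret in the alternative instance is at least $nh(2+1-\frac32)$. Regret is nonnegative for stochastic rewards, so its expectation exceeds $nh/10$. This contradiction proves the claim.

By the claim, $\mathbb R^d$ embeds in $L_2(\mu)$, and $|v(u)|\le y(u)\,\mathsf n(v)$ for every $u$. The Hahn–Banach theorem extends $v\mapsto v(u)$ to $L_2(\mu)$ with the same bound. Since $\mathsf n\le4000A\|\cdot\|_{L_2(\mu)}$, the extension is represented by a function $\tilde w_u$ with the stated $L_2$ norm. Evaluating the extension at $\mathrm{sign}(\tilde w_u)$ gives the $L_1$ bound. ∎

*Proof of Theorem 5.3.* For a sufficiently large universal constant $c_0$, let
$$R=c_0\big(Ad\sqrt T\ln(3T)+PC_\infty\big),\qquad\gamma=\frac1{4d\log_2(3T)}.$$
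We may assume $R\le T$. The profiles of Algorithm 2 then satisfy $R\le y_t\le3T$. So Lemma H.1 applies to $y_t/\min y_t$ with $\Lambda=3T/R$, and gives $\mu_t$ and $\tilde w_{t,u}$.

Let $p_t$ sample from $\mu_t$ with probability $\gamma$, and play a maximizer of $f_t$ otherwise. Put $w_{t,u}=\tilde w_{t,u}\,d\mu_t/dp_t$. These weights are unbiased. Since $d\mu_t/dp_t\le1/\gamma$, conditions (ii) and (iii) hold with
$$\sigma=\frac{4000A}{R\sqrt\gamma},\qquad\beta=\min\Big\{\frac{120P}R,\ \sigma\Big\}.$$
For large $c_0$, we have $\sigma\sqrt{T\iota}+\beta C_\infty\le1/80$.

For (i), note that
$$\mathbb E_{p_t}[\delta_t]=\gamma\,\mathbb E_{\mu_t}[\delta_t]\le\gamma\|\delta_t\|_{y_t}\mathbb E_{\mu_t}[y_t]\le2\gamma\min\{1,\|\delta_t\|_{y_{t-1}}\}\min y_T .$$
By (3), these terms sum to at most $\frac12\min y_T$. Lemma 5.1 completes the proof. ∎

## I Proof of Theorem 6.1

### I.1 The cone

A minimum-norm solution of a linear system is linear in the data. So $N_i(y)=\|U_iy\|_2$ for some matrix $U_i$. Let $\chi_s$ be the indicator vector of $\{1,\dots,s\}$, and let $\mathbf 1=\chi_d$. We use three properties.

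- **(N1)** $N_1\ge N_2\ge\dots\ge N_d$, because constraints are removed as $i$ grows.
- **(N2)** $|y[l]|\le L\,N_i(y)$ for $l\ge i$. This is Cauchy–Schwarz, since $l$ lies in $L$ dyadic intervals.
- **(N3)** $N_i(\chi_s)\le1$, since a prefix is a disjoint union of at most $L$ dyadic intervals. Moreover $N_i(\chi_s)=0$ for $s<i$.

Each summand of $F$ is the perspective of the convex function $x\mapsto e^{\|x\|_2^2}$, composed with a linear map. So $F$ is convex and positively homogeneous, and $\mathcal K$ is a convex cone. Let $\rho=\sqrt{2\ln(ML)}$, so that $1\le\rho\lesssim\sqrt L$.

**Lemma I.1.** Every $y\in\mathcal K$ satisfies, for all $i$,
$$N_i(y)\le\rho\,y[i]\qquad\text{and}\qquad\frac{y[d]}{L\rho}\le y[i]\le M\,y[d].$$

*Proof.* Let $y\ne0$ and $r=N_i(y)/y[i]$. By $F(y)\le0$ and (N2),
$$y[i]\,e^{r^2}\le M\,y[d]\le MLr\,y[i].$$
Since $r\le e^{r^2/2}$, this gives $r\le\rho$. The bounds on $y[i]$ follow from the same display. ∎

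By Lemma I.1, a limit of points of $\mathcal K$ is either zero or in the open orthant. So $\mathcal K$ is closed. By (N3), $F(\mathbf 1)\le ed-M<0$, so $\mathbf 1$ is an interior point of $\mathcal K$.

It follows that $\mathcal A_d$ is a compact base of the dual cone of $\mathcal K$. It contains the standard basis $e_1,\dots,e_d$, and $\mathbf 1$ is its intercept. By the bipolar theorem,
$$v\ge0\text{ on }\mathcal A_d\iff v\in\mathcal K.$$

### I.2 A chain of large value

Let $g_s=\chi_s+\mathbf 1/d$. By (N3), $N_i(g_s)\le g_s[i]$ for every $i$, so $F(g_s)\le2ed-M/d<0$.

The vector $3\cdot\mathbf 1-\chi_s$ has coordinates in $[2,3]$ and seminorms $N_i\le4$. So $F(3\cdot\mathbf 1-\chi_s)\le3e^4d-2M<0$. Together, these two facts give $0\le g_s\le4$ on $\mathcal A_d$.

For $j=1,\dots,d-1$, take the profile $y_j=\mathbf 1+\sum_{s\le j}g_s$ and the single vector $g_j$. We have $y_{d-1}\le4d$ and $y_{d-1}(e_d)\le2$, so this is a $4d$-chain.

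Since $g_j(e_j)\ge1$ and $y_j(e_j)\le3$, we have $\|g_j\|_{y_j}\ge1/3$. The chain therefore has value at least $(d-1)/3$ and height at most $12$. Lemma G.1(c) gives the adversarial lower bound.

### I.3 Every profile is nearly Euclidean

Let $\nu=1/(100L\rho^2)$. We first show that the Hessian of $F$ changes slowly along lines.

**Lemma I.2.** Let $y\in\mathcal K\setminus\{0\}$, and suppose that $N_i(v)\le\nu\,y[i]$ for all $i$. Then $\varphi(s)=F(y+sv)$ is defined for $|s|\le1$, and satisfies $\frac12\varphi''(0)\le\varphi''(s)\le2\varphi''(0)$ there.

*Proof.* Fix $i$, and put
$$\alpha=\frac{v[i]}{y[i]},\qquad x(s)=\frac{U_i(y+sv)}{(y+sv)[i]},\qquad\xi=\frac{U_iv}{y[i]}-\alpha\,x(0).$$
By (N2), $|\alpha|\le L\nu\le1/100$, so $(y+sv)[i]>0$. By Lemma I.1, $\|x(0)\|_2\le\rho$ and $\|\xi\|_2\le\nu+L\nu\rho\le1/(50\rho)$. Moreover,
$$x(s)=x(0)+\frac s{1+s\alpha}\,\xi,\qquad\text{so}\qquad\|x(s)-x(0)\|_2\le\frac1{49\rho}.$$

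The $i$-th summand of $\varphi$ is $y[i](1+s\alpha)e^{\|x(s)\|_2^2}$. Its second derivative is
$$2y[i]\cdot(1+s\alpha)^{-3}\cdot e^{\|x(s)\|_2^2}\cdot\big(\|\xi\|_2^2+2\langle x(s),\xi\rangle^2\big).$$

We compare each of the three variable factors with its value at $s=0$. The first lies in $[0.97,1.04]$. The exponent in the second changes by at most $2/49+1/49^2<0.05$. The square root of the third is at least $\|\xi\|_2$ and changes by at most $\sqrt2\,\|\xi\|_2/49$. So each factor changes by a ratio in $[0.9,1.1]$, and their product by a ratio in $[\frac12,2]$. Summing over $i$ proves the lemma. ∎

**Lemma I.3.** For every profile $y$ on $\mathcal A_d$, there is a Euclidean norm $\|\cdot\|_E$ on $\mathbb R^d$ with
$$\tfrac12\|v\|_y\le\|v\|_E\le D\,\|v\|_y,\qquad\text{where }D\lesssim L^3.$$

*Proof.* For small $c>0$ we have $y-c\mathbf 1\in\mathcal K\setminus\{0\}$. Subadditivity of $F$ then gives $z:=-F(y)>0$.

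Group the indices $i$ by the value of $\lfloor\log_2y[i]\rfloor$, and let $J$ contain the smallest index of each group. By Lemma I.1, $|J|\lesssim L$. Define
$$\|v\|_E^2=\frac4{\nu^2}\sum_{i\in J}\frac{N_i(v)^2}{y[i]^2}+\frac{v^\top\nabla^2F(y)\,v}z+\frac{(\nabla F(y)^\top v)^2}{z^2}.$$
This quadratic form is positive definite, because $1\in J$ and $N_1$ is a norm.

For each $i$, there is $i'\in J$ with $i'\le i$ and $y[i']\le2y[i]$. By (N1),
$$\frac{N_i(v)}{y[i]}\le\frac{2N_{i'}(v)}{y[i']}\le\nu\|v\|_E\qquad\text{for all }i.\tag{9}$$

*First inequality.* Suppose that $\|v\|_E\le1/2$. By (9), Lemma I.2 applies, and Taylor's theorem gives
$$F(y\pm v)\le-z+|\nabla F(y)^\top v|+v^\top\nabla^2F(y)\,v\le-z+\frac z2+\frac z4<0.$$
So $y\pm v\in\mathcal K$, which means that $\|v\|_y\le1$.

*Second inequality.* Suppose that $\|v\|_y<1$, so that $y\pm v\in\mathcal K\setminus\{0\}$. We bound the three terms of $\|v\|_E^2$. By Lemma I.1,
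$$N_i(v)\le\tfrac12\big(N_i(y+v)+N_i(y-v)\big)\le\rho\,y[i].$$
So the first term is at most $4|J|\rho^2/\nu^2$.

The same bound shows that Lemma I.2 applies to $sv$ with $s=\nu/\rho$. Hence
$$0\ge F(y+sv)+F(y-sv)\ge-2z+\tfrac12s^2\,v^\top\nabla^2F(y)\,v,$$
and the second term is at most $4\rho^2/\nu^2$.

By convexity, $0\ge F(y\pm v)\ge-z\pm\nabla F(y)^\top v$, so the third term is at most $1$. Altogether, $\|v\|_E\lesssim\sqrt L\,\rho/\nu\lesssim L^3$. ∎

*Completing the proof of Theorem 6.1.* Let $y$ be any profile, and suppose that $\sum_i|v_i|\le y$. Every signed sum $\sum_i\pm v_i$ lies in $B_y$, so it has $\|\cdot\|_E$-norm at most $D$. Let $g$ be a standard Gaussian vector for the inner product of $\|\cdot\|_E$. Then
$$\sum_i\|v_i\|_y\le2\sum_i\|v_i\|_E=\sqrt{2\pi}\ \mathbb E\sum_i|\langle g,v_i\rangle_E|\le\sqrt{2\pi}\,D\ \mathbb E\|g\|_E\le\sqrt{2\pi d}\,D .$$
Hence $\kappa_{\rm sto}(\Lambda)\lesssim\sqrt d\log^3d$ for every $\Lambda$. Theorem 4.1 with $\Lambda=2T$ gives the stochastic upper bound. ∎
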